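# Completion Times of Ring AllReduce with Heavy-Tailed Delays: A Fréchet Limit Law for Tail Index Between 2 and 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazel, Burchard, and Liebeherr recently analyzed the completion time of Ring AllReduce with exponential delays by coupling it to an exactly solvable particle system. We determine the limit distribution of the completion time for a class of delays for which no exact solution is known. The delays are independent and identically distributed, and their tail is regularly varying with index $\alpha\in(2,4)$. We prove that, as the number of workers $N$ grows, the completion time equals a deterministic linear term plus the single largest delay, up to an error of smaller order than that delay. Its fluctuations therefore have size $N^{2/\alpha+o(1)}$ and a Fréchet limit law. The approximation of the upper tail has vanishing relative error, uniformly over all thresholds, and it yields the asymptotic mean and standard deviation. On the same scale, a typical worker finishes at a deterministic time, and the wind-down phase lasts as long as the largest delay. The proof uses last passage percolation on a cylinder and makes no assumption on the limit shape.

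## I. Introduction

In Ring AllReduce [2], each of $N$ workers performs $R=2(N-1)$ steps, and each step needs data from the preceding worker in a ring. A delay at one worker can therefore spread to others. The operation ends at the time $T_{\rm RAR}$ when the last worker finishes.

Fazel, Burchard, and Liebeherr [1] analyze these dependencies over all $R$ steps. For exponential delays, they find that workers are idle about half of the time and that the completion time of one worker fluctuates on the scale $N^{1/3}$. They argue heuristically that $T_{\rm RAR}$ has the same scale up to a logarithmic correction. Their treatment of fluctuations relies on exact results for the totally asymmetric simple exclusion process (TASEP).

Exponential delays make very long stalls negligible, whereas recent measurements suggest that synchronization costs in GPU systems are heavy-tailed [3]. This paper asks how $T_{\rm RAR}$ is distributed when long stalls occur. We assume independent, identically distributed (i.i.d.) delays whose tail is regularly varying with index $2<\alpha<4$. Let $S_{\max}$ be the largest of the $NR$ delays, and let $b_N=N^{2/\alpha+o(1)}$ be its typical size. We prove that

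$$
T_{\rm RAR}=\lambda R+S_{\max}+o(b_N)\qquad\text{in probability as }N\to\infty, \tag{1}
$$

where $\lambda$ is a constant determined by the delay distribution. Thus the dependencies in the ring raise the time per step from the mean delay to $\lambda$, while the fluctuation comes from one step of one worker. That delay is added in full. The second largest delay is of the same order, but contributes nothing in the limit.

Eq. (1) is more delicate than the corresponding fact for sums of independent variables. The completion time is a maximum over exponentially many chains of dependent steps, and with probability bounded away from zero some chain contains both of the two largest delays. We must show that such a chain loses more on its other steps than it gains. This depends on the limit shape of a last passage percolation (LPP) model, which is not known explicitly. Most of our work goes into proving that this shape cannot be nearly flat at its maximum.

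Sec. II discusses earlier work. Sec. III sets up the model and proves basic estimates. Sec. IV establishes the required property of the limit shape. Sec. V proves Eq. (1) and derives tail probabilities and moments. Sec. VI concludes.

## II. Background and Related Work

### A. Stochastic Models of Ring AllReduce

Earlier analyses, surveyed in [1], treat the completion times of workers as independent [4] or place a global barrier after each step [5]. For the delays considered here, such barriers would give a mean completion time of $N^{1+1/\alpha+o(1)}$, while the ring needs only linear time. We use the recursion of [1], which has neither simplification.

For the Airy$_1$ process, the scaling limit of TASEP with flat initial condition, Basu and Bhattacharjee [6] determine the growth of the extrema over long intervals. Chen and Pu [7] prove a Gumbel limit for the maximum. These results rest on exact solvability. For stochastic networks of fixed size, Baccelli and Foss [8] show how a single long service time produces rare large delays. In our setting the network grows, and a single delay also governs the typical fluctuations.

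### B. Last Passage Percolation with Heavy Tails

The representation of queues in series by maximal paths is classical [9]. Martin [10] gives a condition for linear growth of planar LPP that covers all $\alpha>2$.

The closest limit theorem is due to Hambly and Martin [11] and concerns $\alpha<2$. There the passage time has no linear term, and infinitely many large weights contribute to its limit. At $\alpha=2$ the growth has a logarithmic correction [12], [13]. For $2<\alpha<5$, passage times between two *fixed* points are predicted to fluctuate with exponent $3/(2\alpha-1)$; see [14] and the discussion in [12]. The exponent $2/\alpha$ of the ring is larger, because both endpoints of the path are free. We know of no earlier limit law for this geometry with $\alpha>2$. An analogous phenomenon holds for Wigner matrices with $\alpha<4$, whose top eigenvalue is asymptotic to the largest entry in absolute value [15].

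Recent work on limit shapes proves differentiability for planar LPP [16] and strict convexity for undirected first passage percolation with exponential weights [17]. Neither result gives the bound of Sec. IV, and we do not use them.

Our preliminary lemmas adapt known techniques: path crossing as in [18], the doubling argument for convergence rates as in [19], the counting of large weights as in [20], and Talagrand's inequality [21].

## III. Modeling Ring AllReduce Using Last Passage Percolation

This section states the assumptions, maps the ring to a path problem, and collects the estimates used later.

### A. Delay Model

Let $S_{i,r}$ be the delay of Worker$_i$ in step $r$, with $i$ taken modulo $N$ and $1\le r\le R=2(N-1)$. By [1, Lemma 4], the times at which steps are completed satisfy

$$
\tau_{i,0}=0,\qquad \tau_{i,r}=\max\{\tau_{i,r-1},\tau_{i-1,r-1}\}+S_{i,r}. \tag{2}
$$

Following [1], we write

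$$
T_{{\rm RAR},i}=\tau_{i,R},\qquad T_{\rm RAR}=\max_i\tau_{i,R},\qquad T_{\text{wind-down}}=\min_i\tau_{i,R}.
$$

**Assumption.** Throughout the paper, the delays are i.i.d. copies of a variable $S\ge0$ whose law does not depend on $N$. For some $\alpha\in(2,4)$, the tail $\bar F(y)=\mathsf P(S>y)$ satisfies $\bar F(ty)/\bar F(y)\to t^{-\alpha}$ as $y\to\infty$, for every $t>0$.

For $A\ge1$, define

$$
b(A)=\max\bigl\{1,\ \inf\{y\ge0:\bar F(y)\le 1/A\}\bigr\},\qquad b_N=b(NR).
$$

The function $b$ is nondecreasing and regularly varying with index $1/\alpha$. Moreover, $A\bar F(b(A))$ is at most 1 and tends to 1.

Fix $\eta>0$ with $\frac14+\eta<\frac1\alpha<\frac12-\eta$. Potter's bounds and Karamata's theorem [22, Sec. 1.5] give, for all $A,t\ge1$,

$$
c\,t^{1/4+\eta}\le \frac{b(tA)}{b(A)}\le C\,t^{1/2-\eta}, \tag{3}
$$

$$
\mathbb E\,(S-b(A))_+^j\le \frac{C\,b(A)^j}{A}\quad (j=1,2),\qquad
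\int_0^{b(A)}y\sqrt{\bar F(y)}\,dy\le \frac{C\,b(A)^2}{\sqrt A}. \tag{4}
$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the delay distribution and on fixed exponents.

### B. Mapping the Ring to a Path Problem

A *site* is a pair $(t,x)\in\mathbb Z^2$ with $t+x$ even, and $t$ is its *level*. A *path* takes steps $(1,\pm1)$. We write $u\preceq v$ if a path leads from $u$ to $v$.

Given weights $\omega_v\ge0$, the weight of a path is the sum over its sites, excluding the first. Let $G(u,v)$ be the largest weight of a path from $u$ to $v$. Let $G_M(u,v)$ be the same quantity for the truncated weights $\min\{\omega_v,M\}$.

The *ring weights* are $\omega_{(r,2i-r)}=S_{i,r}$. They have period $2N$ in $x$. By Eq. (2), $\tau_{i,r}$ is the largest weight of a path from level 0 to $(r,2i-r)$. The *planar weights* are i.i.d. copies of $S$ on all sites.

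If $u$ and $v$ have levels in $[0,R]$, the paths between them use at most $R/2+1=N$ consecutive sites on each level. Hence $G_M(u,v)$ has the same distribution for ring weights and planar weights. We use planar weights until Subsec. V-B.

Martin [10, Props. 2.1, 2.2 and Thm. 2.3] shows the following when $\int_0^\infty\sqrt{\bar F(y)}\,dy<\infty$, which holds here. The limit

$$
g(v)=\lim_{k\to\infty}\frac{\mathbb E\,G(0,kv)}k=\sup_k \frac{\mathbb E\,G(0,kv)}k
$$

is finite. It extends to a continuous, concave, homogeneous function on $\{|x|\le t\}$ that is even in $x$. We may therefore write

$$
g(t,x)=\lambda t-t\,\psi(x/t),\qquad \lambda=g(1,0), \tag{5}
$$

where $\psi$ is continuous, convex, and even on $[-1,1]$, with $\psi(0)=0$. By convexity, $t\psi(x/t)$ is nonincreasing in $t$ for fixed $x$.

We measure finite-length losses by

$$
a_M(t,x)=\lambda t-\mathbb E\,G_M(0,(t,x)),
$$

$$
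D_M(t,\theta)=\max_{|x|\le\theta t}a_M(t,x),\qquad d_M(t)=\min_x a_M(t,x).
$$

The subscript is omitted when there is no truncation. These quantities are nonincreasing in $M$, and $a_M(t,x)\ge a(t,x)\ge t\psi(x/t)\ge0$.

For a finite set of sites $V$, let $U_M(V)=\sum_{v\in V}(\omega_v-M)_+$. Truncation lowers the weight of a path in $V$ by at most $U_M(V)$. By Eq. (4),

$$
\|U_M(V)\|_2\le CM\,(1+|V|/A)\qquad\text{for }M=b(A). \tag{6}
$$

### C. Structural Properties

**Lemma 1.** *For $M\le\infty$, the function $x\mapsto a_M(t,x)$ is even and convex on $\{-t,-t+2,\dots,t\}$. In particular, $d_M(t)=a_M(t,t\bmod 2)$, and for $x,y,y'$ in this set,*

$$
a_M(t,y)+a_M(t,y')\ge 2a_M(t,x)\qquad\text{if } |x|\le |y+y'|/2 .
$$

*Proof.* Let $|x|\le t-2$. An optimal path from $(0,0)$ to $(t,x+2)$ and an optimal path from $(0,2)$ to $(t,x)$ must share a site. Exchanging their remainders at that site gives

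$$
G_M(0,(t,x))+G_M((0,2),(t,x+2))\ge G_M(0,(t,x+2))+G_M((0,2),(t,x)).
$$

Taking expectations proves convexity, and reflection proves evenness. The other claims follow because the linear interpolation of $a_M(t,\cdot)$ is convex and nondecreasing in $|x|$. ∎

**Lemma 2.** *Let $X_v$ be independent variables with values in $[0,M]$, and let $\Pi$ be a finite nonempty family of finite index sets. Put*

$$
Z=\max_{\pi\in\Pi}\sum_{v\in\pi}X_v,\qquad W=\max_{\pi\in\Pi}\sum_{v\in\pi}X_v^2 .
$$

*If $\sigma^2\ge M^2+\mathbb EW$, then $\mathsf P(|Z-\mathbb EZ|>y\sigma)\le Ce^{-cy}$ for all $y\ge0$. Consequently, any $k$ such maxima with a common $\sigma$ satisfy*

$$
\Bigl\|\max_{j\le k}|Z_j-\mathbb EZ_j|\Bigr\|_2\le C\sigma\log(2k).
$$

*Proof.* For an event $E$, define

$$
\Delta_E(X)=\sup_{\beta\ge0,\ \|\beta\|_2\le1}\ \inf_{X'\in E}\ \sum_v\beta_v\mathbf 1\{X_v\ne X_v'\}.
$$

Talagrand's inequality [21, Sec. 4.1] states that $\mathsf P(E)\,\mathsf P(\Delta_E\ge y)\le e^{-y^2/4}$. Choosing $\beta$ proportional to $X$ on a maximizing set gives two implications:

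- If $Z\le z$ on $E$, then $Z\le z+\sqrt W\,\Delta_E$ everywhere.
- If $W\le z$ on $E$, then $W\le z+M\sqrt W\,\Delta_E$ everywhere.

Apply the second with $E=\{W\le2\sigma^2\}$, which has probability at least $1/2$. It shows that $\sqrt W\le\sigma(2+y)$ outside an event of probability $2e^{-y^2/4}$. If $z_0$ is a median of $Z$, the first implication then gives

$$
\mathsf P\bigl(Z>z_0+\sigma y(2+y)\bigr)\le4e^{-y^2/4}.
$$

For the lower tail, take $E=\{Z\le z_0-2\sigma y\}$. The event $\{Z\ge z_0,\ W\le4\sigma^2\}$ has probability at least $1/4$, and on it $\Delta_E\ge y$. Hence $\mathsf P(E)\le4e^{-y^2/4}$.

These bounds imply $|\mathbb EZ-z_0|\le C\sigma$ and the stated tail estimate. The last claim follows from a union bound. ∎

To apply Lemma 2 to paths we need to bound $W$. The bound improves for paths that keep nearly the same direction. We call an $n$-step path from the origin *$(\theta,\phi,q)$-straight* if, for every $j\le q$ and all sites $(t_1,x_1),\dots,(t_j,x_j)$ on it with $0<t_1<\dots<t_j$,

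$$
\sum_{i=1}^j\bigl|x_i-x_{i-1}-\theta(t_i-t_{i-1})\bigr|\le\phi n,\qquad (t_0,x_0)=(0,0). \tag{7}
$$

**Lemma 3.** *Let $W$ be as in Lemma 2 for a family of paths with weights truncated at $M$.*

*(a) Suppose the paths lie in $[0,n]\times[-2n,2n]$ and $M=b(A)$ with $1\le A\le n^2$. Then $M^2+\mathbb EW\le CM^2n/\sqrt A$. This also holds for ring weights.*

*(b) Suppose the paths have $n$ steps and are $(\theta,\phi,q)$-straight, where $q$ is an integer, $\max\{10,\log_2n\}\le q\le\phi n$, and $q^{-8\eta}\le\phi\le1$. If $M=b(\phi n^2)$, then $\mathbb EW\le CM^2$.*

*Proof.* Let $\nu(y)$ be the largest number of weights above $y$ that one path collects. Then $\mathbb EW\le\int_0^M2y\,\mathbb E\nu(y)\,dy$.

For $j\le\phi n$, we count the $j$-tuples satisfying Eq. (7) by choosing first the levels and then the increments. Their number is at most

$$
\binom nj\,2^j\binom{\lfloor\phi n\rfloor+2j}{j}\le\Bigl(\frac{45\,\phi n^2}{j^2}\Bigr)^j .
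$$

Weights on different levels are independent. So if every $j$-tuple on every path satisfies Eq. (7), then

$$
\mathsf P(\nu(y)\ge j)\le2^{-j}\qquad\text{provided that } j\ge10n\sqrt{\phi\bar F(y)}. \tag{8}
$$

In case (a), Eq. (7) holds for all $j\le n$ with $\theta=0$ and $\phi=3$. Thus $\mathbb E\nu(y)\le C(1+n\sqrt{\bar F(y)})$, and Eq. (4) gives the claim.

In case (b), put $y_0=b(100\phi n^2/q^2)\le M$. For $y\ge y_0$, the threshold in Eq. (8) is at most $q$. Therefore

$$
\mathbb E\nu(y)\le10n\sqrt{\phi\bar F(y)}+2+n2^{-q},
$$

and by Eq. (4) this range contributes at most $CM^2$. For $y<y_0$ we use the bound on $\mathbb E\nu(y)$ from case (a). By Eqs. (4) and (3), the contribution is at most

$$
Cy_0^2\,q\,\phi^{-1/2}\le CM^2q^{-4\eta}\phi^{-1/2}\le CM^2. \qquad ∎
$$

The next estimate is uniform over endpoints. Its error is slightly larger than the largest weight in the box, so it is only a first step toward Eq. (1).

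**Lemma 4.** *Let $\Xi_n$ be the maximum of $|G(u,v)-g(v-u)|$ over all $u\preceq v$ in $B_n=[0,n]\times[-n,n]$. For $n\ge2$,*

$$
\|\Xi_n\|_2\le Cb(n^2)\log n,\qquad a(n,x)\le n\psi(x/n)+Cb(n^2)\log n .
$$

*Proof.* Put $e_n=b(n^2)\log n$ and truncate at $b(n^2)$. Eq. (6) and Lemmas 2 and 3(a) show that the maximum of $|G(u,v)-\mathbb EG(u,v)|$ over $B_n$ has $L^2$ norm at most $Ce_n$.

Split a path from $0$ to $(2n,2x)$ at level $n$. The preceding bound for $B_{2n}$ and Lemma 1 give

$$
a(2n,2x)\ge\min_y\{a(n,y)+a(n,2x-y)\}-Ce_n\ge2a(n,x)-Ce_n .
$$

Since $2^{-j}a(2^jn,2^jx)\to n\psi(x/n)$, iteration and Eq. (3) yield

$$
a(n,x)\le n\psi(x/n)+C\sum_{j\ge0}2^{-j}e_{2^jn}\le n\psi(x/n)+Ce_n .
$$

Thus $0\le g(v-u)-\mathbb EG(u,v)\le Ce_n$ for all pairs in $B_n$, which proves the bound on $\Xi_n$. ∎

## IV. Analysis of the Direction of Optimal Paths

The value $\psi(\theta)$ is the loss per step of a path with slope $\theta$. This section shows that the loss can be very small only if the slope is very small. Define

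$$
w(h)=\max\{\theta\in[0,1]:\psi(\theta)\le h\}.
$$

**Proposition 1** (Width of the Near-Optimal Cone). *For every $\kappa\ge1$ and all sufficiently small $h>0$,*

$$
w(h)\le\bigl(\log(1/h)\bigr)^{-\kappa}.
$$

The idea is as follows. If the claim fails, there is a cone of nearly optimal slopes with a sharp edge. Optimal paths along the edge must be straight, so they meet few large weights and have a small finite-length loss. By Lemma 1, the loss inside the cone is no larger. A path inside the cone can then reach a large weight almost for free, and its expected weight exceeds $\lambda$ per step. This is impossible.

*Proof.* Suppose that $w(h_0)>L^{-\kappa}$, with $L=\log(1/h_0)$, along a sequence $h_0\to0$. All limits below are taken along this sequence, and $L$ is assumed large. Set

$$
Q=\frac{\kappa+10}{\eta},\qquad B=2Q+2\kappa+1,\qquad q=\lceil L^Q\rceil,\qquad\delta=L^{-1/2}.
$$

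*1) Choice of the edge and the scale.* Consider $h_j=h_0L^{Bj}$ for $0\le j\le\lfloor L/(2B\log L)\rfloor$. The product of the ratios $w(h_{j+1})/w(h_j)$ is at most $L^\kappa$. One of them is therefore at most $\exp(C(\log L)^2/L)\le1+\delta$. For this index put $h=h_j$ and $w=w(h)$. Then $e^{-L}\le h\le e^{-L/2}$, and

$$
w\ge L^{-\kappa},\qquad\psi(\theta)\le h\ \text{ for }|\theta|\le w,\qquad\psi(\theta)>hL^B\ \text{ for }\theta>(1+\delta)w. \tag{9}
$$

Let $n$ be the largest integer with $hn\le L^{-\kappa}b(n^2)$, and put

$$
s=b(wn^2),\qquad\phi=7\delta w.
$$

By Eq. (3) and the maximality of $n$, we have $cL\le\log n\le CL$. For the same reasons, for all $m\ge n$,

$$
b(m^2)\le CL^\kappa hm,\qquad b(m^2)\le CL^{\kappa/2}b(wm^2),\qquad hn=o(s). \tag{10}
$$

*2) Optimal paths along the edge are straight.* Fix an integer $m\in[n,n^2]$ and a slope $\theta\in[(1-\delta)w,w]$. Put $\ell=\lceil m/q\rceil$ and $k=m-\ell$. Let $x$ be the largest even integer not exceeding $2k\theta$, and set $v=(2k,x)$ and $\theta'=x/(2k)$. Then $\theta'\in[(1-2\delta)w,w]$. By Lemma 1,

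$$
\mathbb EG(0,v)=2\lambda k-D(2k,\theta). \tag{11}
$$

Let $\mathcal E=\{\Xi_{2k}\le q\,b(m^2)\}$. Lemma 4 gives $\mathsf P(\mathcal E^c)\le CL^2/q^2$.

Assume that $\mathcal E$ occurs, and cut an optimal path from $0$ to $v$ at no more than $q$ sites. Let the pieces have durations $n_i$ and slopes $\theta_i$. Comparing the whole path and each piece with $g$, and using Eq. (10), we get

$$
\sum_in_i\psi(\theta_i)\le2kh+(q+2)q\,b(m^2)\le Cq^2L^\kappa hk .
$$

By Eq. (9), the pieces with slope above $(1+\delta)w$ have total duration at most $Cq^2L^{\kappa-B}k\le\delta wk$. Since $\sum_in_i(\theta_i-\theta')=0$,

$$
\sum_in_i|\theta_i-\theta'|=2\sum_in_i(\theta_i-\theta')_+\le2\,(3\delta w\cdot2k+\delta wk)=\phi\cdot2k .
$$

Hence, on $\mathcal E$, every optimal path from $0$ to $v$ is $(\theta',\phi,q)$-straight.

*3) A sharper doubling inequality.* Put $M=b(4\phi k^2)$. By Eq. (3), $M\le CL^{-1/8}b(wm^2)$. We claim that

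$$
D_M(m,\theta-2/q)\le\tfrac12D(2k,\theta)+CL^{-1/9}b(wm^2)+Chm/q. \tag{12}
$$

A union bound over all midpoints would cost a factor $L$, which is too much, so we group them. Divide the positions $y$ with $0\preceq(k,y)\preceq v$ into at most $Cq/w$ cells of diameter at most $w\ell/2$. For a cell $J$, let $Z_J$ be the largest $M$-truncated weight of a $(\theta',\phi,q)$-straight path from $0$ to $v$ through $\{k\}\times J$. Cells without such a path are omitted.

By Eq. (7) with $j=1$, all these paths lie in a fixed set $V$ of at most $C\phi k^2$ sites. On $\mathcal E$ we therefore have

$$
G(0,v)\le\max_J\mathbb EZ_J+Y,\qquad Y=U_M(V)+\max_J|Z_J-\mathbb EZ_J| .
$$

Our choice of $Q$ ensures that Lemma 3(b) applies to paths with $2k$ steps. Together with Lemma 2 and Eq. (6), it gives $\mathbb EY\le CM\log L$. Integrating over $\mathcal E$ and using the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain

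$$
\mathsf P(\mathcal E)\Bigl(\mathbb EG(0,v)-\max_J\mathbb EZ_J\Bigr)\le\mathbb EY+\sqrt{\operatorname{Var}G(0,v)\;\mathsf P(\mathcal E^c)} .
$$

With Lemma 4, this yields

$$
\mathbb EG(0,v)\le\max_J\mathbb EZ_J+CM\log L+Cb(m^2)L^2/q. \tag{13}
$$

Next we bound $\mathbb EZ_J$ for a fixed cell. Choose $y_J\equiv m\pmod 2$ within distance $w\ell$ of every point of $J$, and put $p^\pm=(k\pm\ell,y_J)$. For each $p\in\{k\}\times J$, concatenating paths gives

$$
G_M(0,p)+G_M(p,v)\le G_M(0,p^+)+G_M(p^-,v)-G_M(p,p^+)-G_M(p^-,p).
$$

The two subtracted terms concern paths of $\ell$ steps with slope at most $w$ in absolute value. Their endpoints lie in $p^-+B_{2\ell}$. Uniformly in $p$, each term is at least $(\lambda-h)\ell$ minus an error of mean at most $Cb(\ell^2)L+CM$. This follows from Lemma 4 and Eq. (6), since $\ell^2\le C\phi k^2$. Hence

$$
\mathbb EZ_J\le2\lambda k-a_M(m,y_J)-a_M(m,x-y_J)+2h\ell+Cb(\ell^2)L+CM .
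$$

Because $x/2\ge m(\theta-2/q)$, Lemma 1 shows that

$$
a_M(m,y_J)+a_M(m,x-y_J)\ge2D_M(m,\theta-2/q).
$$

We insert these bounds into Eq. (13) and use Eq. (11). By Eq. (3), $b(\ell^2)\le Cq^{-1/2}b(m^2)$. With Eq. (10), every error term other than $2h\ell$ is then at most $CL^{-1/9}b(wm^2)$. This proves Eq. (12).

*4) Iteration.* Take an integer $m_0\in[n,3n]$ and define $m_{j+1}=2(m_j-\lceil m_j/q\rceil)$. Then $\frac32m_j\le m_{j+1}\le2m_j$. Let $j_*$ be the first index with $m_{j_*}>n^2$, so that $j_*\le CL$ and $2^{j_*}\ge n/3$.

The slopes $\vartheta_j=w-2(j_*-j)/q$ lie in $[(1-\delta)w,w]$ for $0\le j\le j_*$. Apply Eq. (12) to $(m_j,\vartheta_{j+1})$ for each $j<j_*$. For $j\ge1$, use $D\le D_M$ on the left side. For $j=0$, the truncation level is at most $M_*=b(36\phi n^2)$. We obtain

$$
D_{M_*}(m_0,\vartheta_0)\le2^{-j_*}D(m_{j_*},w)+C\sum_{j<j_*}2^{-j}\Bigl(L^{-1/9}b(wm_j^2)+\frac{hm_j}q\Bigr).
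$$

By Lemma 4 and Eq. (3), the first term is at most $3hn+CL\,2^{-2\eta j_*}b(n^2)$. The sum is at most $CL^{-1/9}s+CLhn/q$. Both are $o(s)$ by Eq. (10). Thus

$$
\max_{n\le m\le3n}D_{M_*}(m,w/2)=o(s),\qquad M_*=o(s). \tag{14}
$$

*5) Collecting one large weight.* Let $I$ be the set of sites in $[n,3n]\times[-wn/2,wn/2]$ whose weight exceeds $s=b(wn^2)$. The number of sites in this rectangle is of order $wn^2$. Hence $\mathbb E|I|\le C$ and $\mathsf P(I\ne\emptyset)\ge c$.

Replace each weight in $I$ by an independent copy of $S$ conditioned on $S\le s$. The new field is no larger than the old one, and it is independent of $I$. Write $G'$ for its passage times. For fixed endpoints,

$$
\mathbb EG'_{M_*}\ge\mathbb EG_{M_*}-M_*\,\mathbb E|I| .
$$

Let $z$ be the first site of $I$ in a fixed order, or $z=(2n,0)$ if $I$ is empty. Then

$$
G(0,(4n,0))\ge G'_{M_*}(0,z)+G'_{M_*}(z,(4n,0))+(s-M_*)\mathbf 1\{I\ne\emptyset\}.
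$$

Both legs have between $n$ and $3n$ steps, and slopes of absolute value at most $w/2$. Since $z$ is independent of the new field, Eq. (14) gives

$$
\mathbb EG(0,(4n,0))\ge4\lambda n+cs-o(s).
$$

This contradicts $\mathbb EG(0,(4n,0))\le g(4n,0)=4\lambda n$. ∎

Applying Proposition 1 with $h=n^{-\eta}$ and exponent $\kappa+1$ gives the form that we use.

**Corollary 1.** *For every $\kappa\ge1$ and all large $n$, we have $\psi(\theta)>n^{-\eta}$ whenever $(\log n)^{-\kappa}\le|\theta|\le1$.*

## V. Analysis of Completion Times

We first show that paths of slope zero have a small loss even when the largest weights are truncated. We then return to the ring.

### A. Paths of Slope Zero

Fix $\kappa\ge1$, put $K=(\kappa+1)/\eta$, and define for large $n$

$$
M(n)=b\bigl(n^2/\log^Kn\bigr),\qquad\varepsilon(n)=b(n^2)/\log^\kappa n .
$$

Consider paths in $[0,n]\times[-2n,2n]$ with weights truncated at $M(n)$. By Lemma 3(a) and Eq. (3), Lemma 2 applies to them with

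$$
M(n)\le\sigma\le CM(n)\log^{K/4}n\le C\varepsilon(n)/\log n. \tag{15}
$$

**Lemma 5.** *For all large $n$, we have $d_{M(2n)}(n)\le C\varepsilon(n)$.*

*Proof.* Put $M=M(2n)$, $L=\log(2n)$, and $v=(2n,0)$. By Lemma 4, the event $\mathcal E=\{\Xi_{2n}\le b(n^2)L^{K+1}\}$ satisfies $\mathsf P(\mathcal E^c)\le CL^{-2K}$.

On $\mathcal E$, every site $(t,x)$ with $t\ge1$ on an optimal path from $0$ to $v$ satisfies

$$
2n\,\psi\bigl(x/(2n)\bigr)\le t\psi(x/t)\le3\,\Xi_{2n}\le Cn^{1-2\eta}L^{K+1}.
$$

Corollary 1 then gives $|x|\le2nL^{-K}$. The path thus lies in a fixed set of at most $Cn^2L^{-K}$ sites. By Eq. (6), the expected loss from truncation on $\mathcal E$ is at most $CM$.

On $\mathcal E^c$, we apply Eq. (6) to all of $B_{2n}$. The Cauchy–Schwarz inequality bounds the expected loss there by $CML^K\sqrt{\mathsf P(\mathcal E^c)}\le CM$. Hence $\mathbb EG(0,v)\le\mathbb EG_M(0,v)+CM$.

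Splitting at level $n$ and using Lemma 2 with Eq. (15), we get

$$
\mathbb EG_M(0,v)\le2\lambda n-2d_M(n)+C\varepsilon(n).
$$

Together, these bounds show that

$$
d(n)\le d_{M(2n)}(n)\le\tfrac12d(2n)+C\varepsilon(n).
$$

Since $d(n)/n\to0$, iteration gives $d_{M(2n)}(n)\le C\sum_{j\ge0}2^{-j}\varepsilon(2^jn)$. By Eq. (3), this is at most $C\varepsilon(n)$. ∎

### B. The Limit Law

**Theorem 1** (Completion Time under Heavy-Tailed Delays). *Let the delays be nonnegative and i.i.d., with a regularly varying tail of index $\alpha\in(2,4)$. Let $\lambda$ be given by Eq. (5), and let $S_{\max}=\max_{i,r}S_{i,r}$. For every $\kappa\ge1$, with probability tending to one as $N\to\infty$, each of*

$$
|T_{\rm RAR}-\lambda R-S_{\max}|,\qquad|T_{{\rm RAR},1}-\lambda R|,\qquad|T_{\text{wind-down}}-\lambda R|
$$

*is at most $b_N/\log^\kappa N$. In particular, for all $y>0$,*

$$
\lim_{N\to\infty}\mathsf P\Bigl(\frac{T_{\rm RAR}-\lambda R}{b_N}\le y\Bigr)=\exp(-y^{-\alpha}).
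$$

*Proof.* We use the ring weights. Put $M=M(2R)$, $\varepsilon=\varepsilon(2R)$, and $L=\log(2R)$. Since $\kappa$ is arbitrary, it suffices to prove the three bounds with $C\varepsilon$ on the right side.

*1) Truncated passage times.* Up to periodicity, there are at most $CN^4$ pairs $u\preceq v$ with levels in $[0,R]$. For each pair, $G_M(u,v)$ has its planar distribution. By Lemma 2, Eq. (15), and a union bound, all these variables are within $C\varepsilon$ of their means with probability tending to one. On this event,

$$
G_M(u,v)\le g(v-u)+C\varepsilon\qquad\text{for all pairs,} \tag{16}
$$

$$
G_M(u,v)\ge\lambda t-C\varepsilon\qquad\text{if }v-u=(t,\ t\bmod2). \tag{17}
$$

For $t>\sqrt N$, Eq. (17) follows from Lemma 5, because $M(2t)\le M$ and $\varepsilon(t)\le C\varepsilon$. For $t\le\sqrt N$ it is trivial, because $\sqrt N=o(\varepsilon)$ by Eq. (3).

*2) Lower bounds.* Eq. (17) gives $T_{{\rm RAR},i}\ge\lambda R-C\varepsilon$ for every $i$.

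For a site $z$ with level in $[1,R]$, let $f(z)$ be the largest weight of a path from level 0 to level $R$ through $z$, not counting $\omega_z$. Apply Eq. (17) before and after $z$, and subtract the truncated weight of $z$, which is at most $M\le C\varepsilon$. This gives

$$
f(z)\ge\lambda R-C\varepsilon\qquad\text{for all }z. \tag{18}
$$

Choosing the site of the largest delay yields $T_{\rm RAR}\ge\lambda R+S_{\max}-C\varepsilon$.

*3) Large delays are far apart.* Call a delay *large* if it exceeds $M$. The expected number of large delays is at most $L^K$. Put $\rho=L^{-2K-1}$. With probability tending to one, the following hold:

- There are at most $L^{K+1}$ large delays, and $S_{\max}\le Lb_N$.
- The $x$-coordinates of any two large delays are at distance at least $\rho R$ modulo $2N$.
- Each of these coordinates is at distance at least $\rho R$ modulo $2N$ from that of the final site of Worker$_1$.

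The first statement follows from Markov's inequality and $NR\,\bar F(Lb_N)\to0$. For the other two, the expected number of violations is at most $C\rho L^{2K}\to0$.

*4) Upper bounds.* Take a path from level 0 to level $R$ that collects $j$ large delays, and cut it at their sites. Let the nonempty pieces have displacements $(t_i,x_i)$. By Eq. (16), the weight of the path is at most

$$
\lambda R-\sum_it_i\psi(x_i/t_i)+C(j+1)\varepsilon+jS_{\max}. \tag{19}
$$

The last two terms total at most $CL^{K+2}N^{1-2\eta}$. If some piece has $|x_i|\ge\rho R$, then Corollary 1 gives

$$
t_i\psi(x_i/t_i)\ge R\,\psi(\rho)\ge cN^{1-\eta}.
$$

By step 2, such a path is not optimal for any worker when $N$ is large.

It follows from step 3 that an optimal path has $j\le1$ for every worker, and $j=0$ for Worker$_1$. Eq. (19) now gives

$$
T_{\rm RAR}\le\lambda R+S_{\max}+C\varepsilon,\qquad T_{\text{wind-down}}\le T_{{\rm RAR},1}\le\lambda R+C\varepsilon .
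$$

Finally, $\mathsf P(S_{\max}\le yb_N)=(1-\bar F(yb_N))^{NR}\to\exp(-y^{-\alpha})$. ∎

### C. Tail Probabilities and Moments

Convergence in distribution does not control extreme percentiles. The next result shows that the approximation by the largest delay is accurate for these as well.

**Theorem 2** (Uniform Tail Approximation). *Under the assumptions of Theorem 1,*

$$
\lim_{N\to\infty}\ \sup_{y\in\mathbb R}\ \left|\frac{\mathsf P(T_{\rm RAR}>\lambda R+y)}{\mathsf P(S_{\max}>y)}-1\right|=0 .
$$

*Proof.* The limit law in Theorem 1 is continuous, so the distribution functions converge uniformly. This proves the claim on every range $y\le u_0b_N$ with $u_0$ fixed.

It remains to consider sequences $y=ub_N$ with $u\to\infty$. Then $\mathsf P(S_{\max}>y)\sim p$, where $p=NR\,\bar F(y)$. For all large $u$ and $N$, Potter's bounds give

$$
u^{-1.1\alpha}\le NR\,\bar F(ub_N)\le u^{-0.9\alpha}. \tag{20}
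$$

Fix $\gamma\in(0,\frac14)$.

*1) Upper bound.* Let $T'$ be the completion time when all delays are truncated at $b_N$. By periodicity, we may restrict to paths that start in $\{0\}\times[-N,N]$. Lemma 3(a) with $n=R$ and $A=NR$ shows that Lemma 2 applies to $T'$ with $\sigma\le Cb_N$.

By Eq. (4), the nonnegative difference $T_{\rm RAR}-T'$ has mean at most $Cb_N$. Theorem 1 then shows that $(T'-\lambda R)/b_N$ is tight, which forces $|\mathbb ET'-\lambda R|\le Cb_N$. Therefore

$$
\mathsf P(|T'-\lambda R|>tb_N)\le Ce^{-ct}\qquad\text{for all }t\ge0. \tag{21}
$$

The difference $T_{\rm RAR}-T'$ is at most the sum of the delays above $b_N$. So if $T_{\rm RAR}>\lambda R+y$, at least one of the following occurs:

- $S_{\max}>(1-2\gamma)y$;
- $T'>\lambda R+\gamma y$;
- more than $u^{0.1}$ delays exceed $b_N$;
- two delays exceed $\gamma u^{0.9}b_N$.

The first event has probability $((1-2\gamma)^{-\alpha}+o(1))\,p$. The other three have probabilities at most $Ce^{-c\gamma u}$, $1/\lfloor u^{0.1}\rfloor!$, and $(\gamma u^{0.9})^{-1.8\alpha}$, respectively. Each of these is $o(p)$ by Eq. (20).

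*2) Lower bound.* For each of the $NR$ sites $z$ of the ring, consider the event that $\omega_z>(1+\gamma)y$, all other delays are at most $y$, and $f(z)\ge\lambda R-\gamma y$. These events are disjoint, and each implies $T_{\rm RAR}>\lambda R+y$.

The last two conditions do not involve $\omega_z$. By Eq. (18) and $p\to0$, they hold with probability tending to one, uniformly in $z$. The probabilities of the events therefore sum to $((1+\gamma)^{-\alpha}+o(1))\,p$.

Letting $\gamma\to0$ completes the proof. ∎

We can now evaluate the performance metrics of [1].

**Corollary 2.** *Under the assumptions of Theorem 1, the following hold as $N\to\infty$.*

*(a) The mean and standard deviation of the completion time satisfy*

$$
\frac{\mathbb E[T_{\rm RAR}]-\lambda R}{b_N}\to\Gamma\bigl(1-\tfrac1\alpha\bigr),\qquad
\frac{\mathrm{SD}(T_{\rm RAR})}{b_N}\to\sqrt{\Gamma\bigl(1-\tfrac2\alpha\bigr)-\Gamma\bigl(1-\tfrac1\alpha\bigr)^2}.
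$$

*(b) The duration of the wind-down phase satisfies $(T_{\rm RAR}-T_{\text{wind-down}})/S_{\max}\to1$ in probability.*

*(c) For every $\kappa\ge1$, the fraction of workers that finish after time $\lambda R+b_N/\log^\kappa N$ tends to zero in probability.*

*(d) The fraction of $[0,T_{{\rm RAR},1}]$ during which Worker$_1$ is idle converges in probability to $1-\mathbb E[S]/\lambda$, which lies in $(0,1)$.*

*Proof.* Let $X_N=(T_{\rm RAR}-\lambda R)/b_N$, and fix $\alpha'\in(2,\alpha)$. For large $N$, Theorem 2 and Potter's bounds give $\mathsf P(X_N>u)\le Cu^{-\alpha'}$ for all $u\ge1$. Eq. (21) and $T_{\rm RAR}\ge T'$ give an exponential bound on the lower tail. Thus $X_N^2$ is uniformly integrable, and the first two moments converge to those of the Fréchet law. This proves (a).

Part (b) is immediate from Theorem 1. Part (c) follows from the bound for Worker$_1$, rotational symmetry, and Markov's inequality.

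For (d), the busy time $\sum_rS_{1,r}$ divided by $R$ tends to $\mathbb E[S]$, while $T_{{\rm RAR},1}/R\to\lambda$. Finally, $\lambda-\mathbb E[S]=\psi(1)$, which is positive by Proposition 1. ∎

## VI. Conclusions

For i.i.d. delays with a regularly varying tail of index $2<\alpha<4$, we obtained the limit law, the upper tail, and the first two moments of the completion time of Ring AllReduce. Two effects separate. Ordinary delays and the waiting they cause determine the time per step and the idle fraction. The largest delay alone determines the fluctuation of the completion time and the length of the wind-down phase, although it reaches only a vanishing fraction of the workers on that scale. These fluctuations exceed both the $N^{1/3}$ scale of the exponential model and the $N^{1/2}$ scale of the central limit theorem, even though the delays have finite variance.

The results are asymptotic, and they do not provide a closed form for $\lambda$. The restriction $\alpha<4$ arises because our concentration estimates do not reach below the scale $\sqrt N$. Comparing $N^{2/\alpha}$ with $N^{1/3}$ suggests that Eq. (1) remains true for $4\le\alpha<6$. We have not proved this.
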